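# An Almost-Everywhere Bang-Bang Principle for Backwards Reachable Sets of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backwards reachable set (BRS) of a polynomial control-affine system with box-constrained inputs. Individual points of this set can require singular or chattering inputs. When the state constraint is inactive, we prove that these points have zero volume. For every compact target, bang-bang controls with at most $N$ arcs steer all but $O(N^{-\alpha})$ of the volume of the BRS exactly to the target, and a single bang-bang feedback law attains the largest possible volume. No controllability, rank or genericity condition is needed, and $\alpha>0$ depends only on the dimensions and the degree. The estimate also holds for an active state constraint that may be violated by an arbitrarily small fixed amount. For an inactive constraint and a semialgebraic target, we show that the $r$-neighborhood of the boundary of the BRS has volume $O(r^{\alpha/2})$, uniformly over bounded coefficients. In that setting the optimal volume is Hölder continuous in the dynamics, and the occupation measure hierarchy, with ball constraints and at least two states, converges at a polynomial rate. The two volume estimates extend to real analytic systems, with an exponent depending on the system. They fail for $C^\infty$ systems.

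## I. Introduction

A robot with limited actuation can complete a maneuver only from certain initial states, and the volume of that set is a natural measure of a controller's quality. Building on [2], Majumdar, Vasudevan, Tobenkin and Tedrake [1] maximize this volume by a linear program over occupation measures, which they approximate by semidefinite programs (SDPs). Their program allows arbitrary measurable inputs, and two of their five examples have a single point as the target. This raises two questions. How much of the optimal volume can be achieved by inputs that switch finitely often? And does that volume survive a small change in the model?

For linear systems, the bang-bang principle [3] and the convexity of reachable sets address these questions. For nonlinear systems the bang-bang principle is false [4], and infinitely many switchings occur in a stable way [5]. Bang-bang controls still reach a dense subset of the reachable set, but density says nothing about volume. Indeed, Section V gives a $C^\infty$ system whose BRS has positive volume, while bang-bang controls with finitely many arcs succeed only from a null set.

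### A. Contributions

We show that this cannot happen for polynomial or real analytic control-affine systems.

In Section III, we prove that bang-bang controls with $N$ arcs lose at most $O(N^{-\alpha})$ of the volume, for an arbitrary compact target (Theorem 1). The target is reached exactly and at the prescribed time. An active state constraint must be relaxed by a small amount. One feedback law realizes this from almost every point (Theorem 2). When the constraint is inactive, this law is an exact maximizer for the problem posed in [1].

In Section IV, we prove a power law for the volume near the boundary of the BRS, assuming an inactive constraint and a semialgebraic target (Theorem 3). For polynomial systems of fixed degree with bounded coefficients, the constants are uniform, even near systems that lose accessibility. Under these hypotheses we deduce Hölder stability of the BRS in volume, almost-everywhere continuity of value functions with endpoint constraints, and a polynomial rate for the SDPs of [1]. For active constraints, we prove that the boundary is null under an almost-everywhere rank condition (Theorem 4).

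Section V shows that a power law is the best possible form of the bang-bang estimate, that active constraints must be relaxed, and that smoothness alone is not enough.

### B. Relationship to Earlier Work

Krener [6] proved that, under a rank condition, a reachable set lies in the closure of its interior, and studied nonlinear versions of the bang-bang theorem. Our results are measure-theoretic counterparts of his theorem. Sussmann [7] bounded the number of switchings under special bracket conditions. Caponigro, Ghezzi, Piccoli and Trélat [8] regularize chattering under controllability assumptions at the target.

Perimeter bounds for reachable sets are known under interior sphere conditions [9], [10], which underactuated systems with point targets generally lack. Bellettini and Le Donne [11] obtain density estimates from a cone property for certain sets in Carnot groups. Barilari and Boarotto [12] prove continuity of value functions on an open dense set, under a Hörmander condition. The rates for optimal control hierarchies in [13] are polynomial under a regularity assumption and logarithmic otherwise. We know of no published volume estimate that covers all polynomial control-affine dynamics with a point target.

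Our proof borrows three ideas. Lifting to a free nilpotent group is due to Rothschild and Stein [14]. Replacing a rank condition by finite generation is a theme of Street's work [15]. Comparing a thin boundary layer with the next thicker one is the annular decay argument for doubling spaces [16], [17]. The additional ingredient here is Lemma 5. At every small scale, it gives a bounded number of almost volume-preserving maps, one of which moves any given point near the BRS well inside the region served by bang-bang controls.

## II. Problem Formulation

### A. Notation

Let $\lambda$ be Lebesgue measure on $\mathbb R^n$, and let $S^{+r}$ be the closed Euclidean $r$-neighborhood of a set $S$. The bracket of vector fields is $[V,W]=DW\,V-DV\,W$. For a function $u$ on an interval, $\|u\|_*$ is the supremum of $|\int_I u|$ over subintervals $I$.

### B. Problem Statement

Consider the system

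$$\dot x=f(t,x)+\sum_{j=1}^m u_jg_j(t,x),\qquad u\in U=[-1,1]^m,\quad t\in[0,T].\tag{1}$$

The *target set* $X_T$ and the *bounding set* $X\supset X_T$ are nonempty compact subsets of the ball of radius $R$ about the origin in $\mathbb R^n$. The fields $f,g_j$ are $C^\infty$ near $Q=([0,T]\times X)^{+1}$.

A *control* is a measurable $U$-valued function. The BRS $\mathcal X^*$ consists of the initial states from which some control keeps the state in $X$ and achieves $x(T)\in X_T$. It is compact by Filippov's theorem [4], and it contains the BRS of every feedback law. For polynomial data, $\lambda(\mathcal X^*)$ is the optimal value of the linear programs in [1], [2].

An *$N$-arc control* takes values in $\{-1,1\}^m$ and is piecewise constant with at most $N$ pieces. For $0<\kappa\le1$, let $\mathcal B_N^\kappa$ be the compact set of initial states from which some $N$-arc control keeps the state in $X^{+\kappa}$ and achieves $x(T)\in X_T$.

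We call $X$ *inactive* if every solution of (1), run backwards from $X_T$ at time $T$, exists on $[0,T]$ and stays in $X$. A large ball is inactive whenever these solutions are uniformly bounded. If $X$ is inactive, then $\mathcal B_N^\kappa$ is independent of $\kappa$ and is contained in $\mathcal X^*$.

### C. Systems of Finite Type

On $\mathbb R^{1+n}$, put $G_0=\partial_t+f\cdot\partial_x$ and $G_j=g_j\cdot\partial_x$. A *word* is a sequence $I=(i_1,\dots,i_k)$ in $\{0,\dots,m\}$ with $i_k\ne0$. Write $|I|=k$ and

$$G_I=[G_{i_1},[\dots,[G_{i_{k-1}},G_{i_k}]\dots]].$$

These fields have no $\partial_t$ component.

**Assumption 1.** There is $s\ge1$ such that, near $Q$, every word with $|I|=s+1$ satisfies $G_I=\sum_{|I'|\le s}c_I^{I'}G_{I'}$ with smooth coefficients $c_I^{I'}$.

Bracketing these relations with the $G_i$ gives relations of the same form for all longer words.

We impose Assumption 1 throughout Sections III and IV. A constant is *structural* if it depends only on $m$ and $s$. Other positive constants, written $C,c,\delta_0$, may also depend on $n,T,R$ and on bounds on $Q$ for finitely many derivatives of $f,g_j,c_I^{I'}$.

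**Lemma 1.** *Assumption 1 holds in each of the following cases.*

1. *The system is polynomial of degree at most $d$. Then $s$ depends only on $(n,m,d)$, and the other constants depend only on $n,m,d,T,R$ and a bound on the coefficients.*
2. *The system is real analytic near $Q$.*
3. *The fields $G_I$ span $\mathbb R^n$ at every point of $Q$.*

*Proof.* In case 1, regard the coefficients of $f,g_j$ as additional indeterminates. By Hilbert's basis theorem, finitely many of the $G_I$ generate the module spanned by all of them over the resulting polynomial ring. Specializing these identities proves the claim, including the uniformity.

In case 2, the ring of analytic germs is Noetherian, so the relations hold near each point for some $s$. In case 3 they hold near each point by linear algebra. In both cases, take the largest $s$ over a finite cover of $Q$ and use a partition of unity. ∎

## III. The BRS via Bang-Bang Controls

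We first introduce a distance that measures only displacements the inputs can produce. We then show how to remove a small error in this distance exactly. Finally, we estimate the volume of the points for which this correction fails at every scale.

### A. A Distance Generated by the Brackets

Let $\mathfrak n$ be the free nilpotent Lie algebra of step $s$ on generators $e_0,\dots,e_m$. As a vector space, identify it with the part of degree at most $s$ of the free Lie algebra. Fix a Euclidean norm for which the generators are orthonormal and different degrees are orthogonal. Write $a_0$ for the $e_0$ component of $a\in\mathfrak n$, and put $\mathfrak n_0=\{a:a_0=0\}$.

For $0<\delta\le1$, the substitution $e_i\mapsto\delta G_i$ defines a linear map $\pi_\delta$ from $\mathfrak n$ to vector fields. For $p\in Q$,

$$[\pi_\delta a,\pi_\delta b](p)=\pi_\delta\big([a,b]+\delta\,\Omega_\delta(p)(a,b)\big)(p),\tag{2}$$

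where $\Omega_\delta(p)$ is bilinear, $\mathfrak n_0$-valued, smooth in $p$, and bounded by $C$. To see this, note that a bracket of degree $k>s$ is a linear combination of the fields $\delta^kG_I$ with $|I|=k$. By Assumption 1, each of these is a combination of the fields $\delta^{|I'|}G_{I'}$, $|I'|\le s$, with coefficients $O(\delta)$.

**Lemma 2.** *Let $a,h$ be bounded measurable $\mathfrak n$-valued functions, and let $\dot\gamma=\pi_\delta(a)(\gamma)$ in $Q$. If*

$$\dot b+[a,b]+\delta\,\Omega_\delta(\gamma)(a,b)=h,\tag{3}$$

*then $z=\pi_\delta(b)(\gamma)$ solves the variational equation $\dot z=D(\pi_\delta a)(\gamma)z+\pi_\delta(h)(\gamma)$. Moreover, $\dot b_0=h_0$.*

*Proof.* Differentiation gives $\dot z-D(\pi_\delta a)z=\pi_\delta\dot b+[\pi_\delta a,\pi_\delta b]$ along $\gamma$. Now apply (2). The last claim holds because brackets and $\Omega_\delta$ take values in $\mathfrak n_0$. ∎

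Define $\rho_\delta(p,p')\in[0,\infty]$ as the infimum of $\int|a|$ over paths $\dot\gamma=\pi_\delta(a)(\gamma)$ in $Q$ from $p$ to $p'$, where $a$ is bounded, measurable and $\mathfrak n_0$-valued. Such paths keep $t$ fixed. The function $\rho_\delta$ is symmetric and satisfies the triangle inequality. For $0<\theta\le1$, comparing the weights of the brackets gives

$$|p-p'|\le C\delta\,\rho_\delta(p,p'),\qquad \rho_\delta\le\theta\rho_{\theta\delta},\qquad \rho_\delta\le\delta^{-s}\rho_1.\tag{4}$$

After reparametrizing paths to constant speed, Filippov's theorem shows that the sublevel sets of $\rho_\delta$ in $Q\times Q$ are compact. Hence $\{\rho_\delta(\cdot,S)<c\}$ is $\sigma$-compact whenever $S$ is. We identify an initial state $x$ with the point $(0,x)$.

**Lemma 3.** *Let $\gamma(t)=(t,x(t))$ be a trajectory of (1) with control $u$ on a closed subinterval of $[0,T]$, with $x(t)\in X^{+1/4}$. Let $t_0$ belong to this interval. Let $u'$ be a control and $p'$ a point such that*

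$$e:=\rho_1(\gamma(t_0),p')+\|u-u'\|_*\le c.$$

*Then the trajectory $\gamma'$ through $p'$ with control $u'$ exists on the same interval, and $\rho_1(\gamma(t),\gamma'(t))\le Ce$ throughout.*

*Proof.* Join $\gamma(t_0)$ to $p'$ by a nearly shortest path $p_\sigma$, $0\le\sigma\le1$, with velocity $\pi_1(a_\sigma)(p_\sigma)$. Let $\gamma_\sigma$ be the trajectory through $p_\sigma$ with control $u+\sigma(u'-u)$.

By Lemma 2, $\partial_\sigma\gamma_\sigma=\pi_1(b_\sigma)(\gamma_\sigma)$ for almost every $\sigma$. Here $b_\sigma$ is the $\mathfrak n_0$-valued solution of (3) with $h=\sum_j(u'_j-u_j)e_j$ and $b_\sigma(t_0)=a_\sigma$. Gronwall's inequality, applied to the integrated equation, gives

$$|b_\sigma(t)|\le C\big(|a_\sigma|+\|u-u'\|_*\big).$$

Integrating in $\sigma$ proves the estimate as long as the trajectories remain in $Q$. By (4), for small $c$ the estimate keeps their states in $X^{+1/2}$. The family therefore continues up to $\sigma=1$. ∎

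### B. Exact Steering

Give $\mathfrak n$ its Baker–Campbell–Hausdorff group law. The left-invariant field associated with $a$ is $M_0(\xi)^{-1}a$, where

$$M_0(\xi)=\int_0^1e^{-\tau\,\mathrm{ad}\,\xi}\,d\tau$$

is unipotent. For an $\mathfrak n$-valued input $a$, let $\varphi(a)$ be the endpoint of $\dot\xi=M_0(\xi)^{-1}a$ starting from $0$. Concatenating inputs multiplies these endpoints, and retracing a path inverts its endpoint.

Let $\Theta_{\delta,p}(\xi)$ be the time-one flow of $\pi_\delta\xi$ from $p$. Put $L=3\sqrt{m+1}+3$.

**Lemma 4.** *There are a structural $K\ge1$ and a $\delta_0>0$ with the following property. Suppose $\delta\le\delta_0$, $p\in([0,T]\times X)^{+3/4}$ and $\int|a|\le L$. Then the endpoint of $\dot\gamma=\pi_\delta(a)(\gamma)$ from $p$ equals $\Theta_{\delta,p}(\xi)$ for a point $\xi=\varphi_{\delta,p}(a)$ satisfying*

$$|\xi|\le K,\qquad|\xi-\varphi(a)|\le C\delta,\qquad\xi_0=\int a_0.$$

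*This point depends continuously on $a\in L^1$.*

*Proof.* Choose $K$ so that $|\varphi(a)|\le K-1$ whenever $\int|a|\le L$. For small $\delta$, the flow lines defining $\Theta=\Theta_{\delta,p}$ on $\{|\xi|\le K+1\}$ stay in $Q$.

Apply Lemma 2 with the constant input $\xi$, a constant $h$, and $b(0)=0$. This gives

$$D\Theta(\xi)h=\pi_\delta(M(\xi)h)(\Theta(\xi)),\qquad M(\xi)h:=b(1).\tag{5}$$

The matrix $M$ is smooth in $\xi$ and preserves the $e_0$ component. By (3), $|M-M_0|\le C\delta$, so $M$ is invertible for small $\delta$.

Solve $\dot\xi=M(\xi)^{-1}a$ from $0$. By Gronwall's inequality, the solution stays within $C\delta\le1$ of the left-invariant solution. By (5), its image under $\Theta$ is $\gamma$. Its endpoint has all the stated properties. ∎

For a control $u$ on $[0,1]$, write $\varphi(u)=\varphi(e_0+\sum_ju_je_j)$. Let $\Phi^u_\delta$ be the flow of (1) from time $0$ to time $\delta$ under the control $u(t/\delta)$. It is the time-one flow of $\pi_\delta(e_0+\sum_ju_je_j)$.

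**Lemma 5.** *There are structural integers $N_0,J$ and a structural $\eta\in(0,1/2]$ such that the following holds after decreasing $\delta_0$. For each $\delta\le\delta_0$, there are smooth injective maps $S_1,\dots,S_J:X^{+1/2}\to\mathbb R^n$ with*

$$\det DS_j\ge\tfrac12,\qquad\rho_\delta(y,S_jy)\le K.$$

*For every control $u$ on $[0,1]$ there is an index $j$, depending only on $u$, with the following property. Whenever*

$$\rho_\delta(y,x)<\eta,\qquad\rho_\delta(z,S_jy)<\eta,\qquad\rho_\delta(z',\Phi^u_\delta x)<\eta,\tag{6}$$

*some $N_0$-arc control steers $z$ at time $0$ exactly to $z'$ at time $\delta$.*

*Proof.* The elements $e_0+\sum_j\nu_je_j$, $\nu\in\{-1,1\}^m$, generate $\mathfrak n$. Put $N_0=\dim\mathfrak n$. Krener's construction ([6]; see also the proof of [18, Theorem 8.1]) provides elements $Z_1,\dots,Z_{N_0}$ of this family, and positive times, at which

$$F_0(\tau)=\exp(\tau_1Z_1)\cdots\exp(\tau_{N_0}Z_{N_0})$$

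is a local diffeomorphism. After a dilation of $\mathfrak n$, these times sum to $1$. Let $u^\circ$ be the corresponding $N_0$-arc control.

The $e_0$ component of $F_0(\tau)$ is $\sum_i\tau_i$. Thus $F_0$ has a continuous local inverse, with values in $\{\tau_i>0,\ \sum_i\tau_i=1\}$, on a closed ball $\mathcal D$ about $\varphi(u^\circ)$ in the hyperplane $\{\xi_0=1\}$. Denote its radius, which is structural, by $2\varepsilon_0$.

Let $F(\tau)$ be the endpoint obtained from the same arcs with $\varphi_{\delta,p}$ in place of $\varphi$. For small $\delta_0$, Lemma 4 gives $|F-F_0|\le\varepsilon_0$. If $\zeta$ lies in the hyperplane within $\varepsilon_0$ of $\varphi(u^\circ)$, then

$$\xi\mapsto\zeta+\xi-F(F_0^{-1}\xi)$$

maps $\mathcal D$ continuously into itself. By Brouwer's theorem, every such $\zeta$ is a value of $F$.

The set of all $\varphi(u)$ is bounded. For an $\eta$ to be fixed shortly, choose controls $u^1,\dots,u^J$ whose endpoints form an $\eta$-net of this set, and define

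$$S_j=(\Phi^{u^\circ}_\delta)^{-1}\circ\Phi^{u^j}_\delta.$$

These maps are injective and within $C\delta$ of the identity in $C^1$, which gives the determinant bound. By Lemma 4, $S_jy=\Theta_{\delta,y}(\xi)$ with $\xi\in\mathfrak n_0$ and $|\xi|\le K$. Hence $\rho_\delta(y,S_jy)\le K$.

Given $u$, choose $j$ with $|\varphi(u)-\varphi(u^j)|\le\eta$. Under (6), consider the path

$$z\longrightarrow S_jy\xrightarrow{\ u^\circ\ }\Phi^{u^j}_\delta y\xrightarrow{\ u^j\text{ retraced}\ }y\longrightarrow x\xrightarrow{\ u\ }\Phi^u_\delta x\longrightarrow z',$$

whose three unlabelled pieces have length less than $\eta$. Its input $a$ satisfies $\int|a|\le L$ and $\int a_0=1$. Moreover,

$$\varphi(a)=\xi^1\,\varphi(u^\circ)\,\varphi(u^j)^{-1}\,\xi^2\,\varphi(u)\,\xi^3,$$

where each $|\xi^i|$ is at most a structural multiple of $\eta$. The group law is polynomial, so a structural choice of $\eta$ ensures $|\varphi(a)-\varphi(u^\circ)|\le\varepsilon_0/2$.

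For small $\delta_0$, the point $\zeta=\varphi_{\delta,z}(a)$ is then within $\varepsilon_0$ of $\varphi(u^\circ)$. Taking $p=z$ above, we get $\zeta=F(\tau)$ for some $\tau$. Applying $\Theta_{\delta,z}$ shows that the arcs of durations $\delta\tau_i$ steer $z$ to $z'$. ∎

### C. The Volume Estimate

Define the structural constants

$$\theta=\frac{\eta}{K+1},\qquad\alpha=\frac{\log(1+1/(2J))}{s\log(1/\theta)}.$$

Since $\theta\le1/4$, we have $0<\alpha<1/2$. The parameter $r$ in the next statement will be needed in Section IV.

**Proposition 1.** *Let $N\ge1$, $0<\kappa\le1$ and $0\le r\le1/N$. Let $A\subset\mathbb R^n$ be compact. Suppose each $x\in A$ has a control under which all trajectories starting in $\{x\}^{+2r}$ stay in $X^{+1/N}$ and end within $\rho_1$-distance $1/N$ of $\{T\}\times X_T$. Put*

$$B=\{z:\{z\}^{+r}\subset\mathcal B_N^\kappa\}.$$

*Then $\lambda(A\setminus B)\le C(N\kappa^s)^{-\alpha}$.*

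*Proof.* Put $\delta_-=(C_1/N)^{1/s}$ and $\delta_+=c_1\kappa$, where $C_1$ is large and $c_1<\min(\delta_0,T)$ is small. If $\delta_->\delta_+$, the claim follows from $\lambda(A)\le C$. We may therefore assume $\delta_-\le\delta_+$. Then $N$ is large and $1/N$ is small compared with $\kappa$.

The set $B$ is compact, so the layers

$$E_\delta=\{y:\ \rho_\delta(y,A)<K+1,\ \ \rho_\delta(y,\mathbb R^n\setminus B)<K+1\}\tag{7}$$

are measurable. They increase with $\delta$, contain $A\setminus B$, and have volume at most $C$. By (4), a point of $E_{\theta\delta}$ has $\rho_\delta$-distance less than $\eta$ from both $A$ and $\mathbb R^n\setminus B$.

Fix $\delta\in[\delta_-,\delta_+]$ and $y\in E_{\theta\delta}$. Choose $x\in A$ with $\rho_\delta(y,x)<\eta$, and let $u$ be its control. Let $j$ be the index that Lemma 5 assigns to the rescaled restriction of $u$ to $[0,\delta]$. We claim that

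$$\rho_\delta(z,S_jy)<\eta\quad\Longrightarrow\quad z\in B.\tag{8}$$

Let $|z_1-z|\le r$. The moves $z\to S_jy\to y\to x$ are made by flows whose composition has Lipschitz constant at most $e^{C\delta}\le2$. Applying the same flows to $z_1$ produces points $y_1,x_1$ with

$$\rho_\delta(z_1,S_jy_1)<\eta,\qquad\rho_\delta(y_1,x_1)<\eta,\qquad|x_1-x|\le2r.$$

By hypothesis, the trajectory $\gamma$ from $x_1$ with control $u$ stays in $X^{+1/N}$. It ends within $\rho_1$-distance $1/N$ of some $q\in\{T\}\times X_T$.

Divide $[\delta,T]$ into $\lfloor(N-N_0)/(m+1)\rfloor$ equal intervals. On each, replace every component of $u$ by a function with the same mean that equals first $1$ and then $-1$. The result is an $(N-N_0)$-arc control $\bar u$ with $\|u-\bar u\|_*\le C/N$.

Run $\bar u$ backwards from $q$, and let $z'$ be the point reached at time $\delta$. By Lemma 3 and (4), this trajectory stays in $X^{+C/N}$, and

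$$\rho_\delta(z',\gamma(\delta))\le\frac{C}{N\delta^s}\le\frac C{C_1}<\eta.$$

Lemma 5 now steers $z_1$ exactly to $z'$ with $N_0$ arcs, along which the state stays within $C\delta+1/N$ of $X$. The concatenated trajectory stays in $X^{+\kappa}$, so $z_1\in\mathcal B_N^\kappa$. This proves (8).

By (8), $S_jy\notin E_{\theta\delta}$. On the other hand, $\rho_\delta(y,S_jy)\le K$ gives $S_jy\in E_\delta$. Therefore

$$E_{\theta\delta}\subset\bigcup_{j=1}^JS_j^{-1}(E_\delta\setminus E_{\theta\delta}),\qquad\lambda(E_{\theta\delta})\le2J\,\lambda(E_\delta\setminus E_{\theta\delta}).\tag{9}$$

Equivalently, $\lambda(E_{\theta\delta})\le\theta^{s\alpha}\lambda(E_\delta)$. Iterating from $\delta_+$ until the scale falls below $\delta_-$ gives

$$\lambda(A\setminus B)\le C(\delta_-/\delta_+)^{s\alpha}\le C(N\kappa^s)^{-\alpha}.\qquad∎$$

**Theorem 1 (almost-everywhere bang-bang principle).** *Under Assumption 1, for arbitrary compact $X_T\subset X$, all $N\ge1$ and all $0<\kappa\le1$,*

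$$\lambda(\mathcal X^*\setminus\mathcal B_N^\kappa)\le C(N\kappa^s)^{-\alpha}.$$

*If $X$ is inactive, then $N$-arc controls steer all of $\mathcal X^*$, except a set of volume at most $CN^{-\alpha}$, exactly to $X_T$ at time $T$ without leaving $X$. For polynomial systems of degree at most $d$, the exponent $\alpha$ depends only on $(n,m,d)$.*

*Proof.* Apply Proposition 1 with $A=\mathcal X^*$ and $r=0$. If $X$ is inactive, take $\kappa=1$. The last claim follows from Lemma 1. ∎

These open-loop controls can be assembled into one feedback law.

**Theorem 2.** *Under Assumption 1, for each $0<\kappa\le1$ there is a Borel map $u^*:[0,T]\times\mathbb R^n\to\{-1,1\}^m$ with the following properties.*

1. *For every $N$ and every initial state in $\mathcal B_N^\kappa$, the closed loop has a solution with at most $2^mN$ arcs that stays in $X^{+\kappa}$ and ends in $X_T$.*
2. *This is the only solution from that state along which the applied input is right-continuous.*

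*In particular, $u^*$ reaches the target with finitely many switchings from almost every point of $\mathcal X^*$. If $X$ is inactive, then $u^*$ maximizes the volume of the BRS over all feedback laws.*

*Proof.* List the vertices of $U$ as $\nu^1,\dots,\nu^{2^m}$, and put $W_0=\{T\}\times X_T$. Let $W_{N,i}$ consist of the points of $[0,T]\times X^{+\kappa}$ from which the constant input $\nu^i$ leads to $W_{N-1}$, in nonnegative time and within $X^{+\kappa}$. Put $W_N=\bigcup_iW_{N,i}$. All these sets are compact, and $\{0\}\times\mathcal B_N^\kappa\subset W_N$.

Order the sets $W_{N,i}$ lexicographically, with $W_0$ placed first. Set $u^*(p)=\nu^i$ if the first set containing $p$ is $W_{N,i}$, and set $u^*=\nu^1$ at all other points.

Suppose the first set containing $p$ is $W_{N,i}$. Under $\nu^i$, the trajectory remains in $W_{N,i}$ until it meets the union of the earlier sets. It does meet this union, which contains $W_{N-1}$. Since the union is compact, there is a first such time, and it is strictly later than the starting time. Each arc thus lowers the position in the ordering, which proves property 1.

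A right-continuous input with finitely many values is locally constant to the right. Two solutions with such inputs that agree up to some time therefore agree slightly longer, which proves property 2. The remaining statements follow from Theorem 1. ∎

## IV. Stability and Numerical Approximation

So far, errors have been measured along the brackets. A change in the model, or a semidefinite relaxation, produces errors in all directions. This section passes to Euclidean neighborhoods.

### A. The Boundary of the BRS

We use two published results. Write $\sigma_n(M)$ for the $n$-th largest singular value of a matrix $M$.

* **Yomdin–Gromov parametrization** (see [19]). For every $\ell$, a semialgebraic subset of a ball in $\mathbb R^n$ is a finite union of images of open unit cubes, of dimension at most $n$, under maps with bounded derivatives up to order $\ell$. The number of maps and the bounds depend only on $n$, $\ell$, the ball, and the number and degrees of the defining polynomials.
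* **Quantitative Sard theorem** (a case of the main estimate of [20]). Let $\Psi$ map the unit ball of $\mathbb R^k$ to $\mathbb R^n$, where $k\ge n$, with derivatives up to order $2k$ bounded by $H$. For $0<\varepsilon\le1$, the set $\Psi(\{\sigma_n(D\Psi)\le H\varepsilon\})$ can be covered by $C(k,n,H)\,\varepsilon^{1/2-n}$ balls of radius $\varepsilon$.

**Theorem 3.** *Suppose Assumption 1 holds, $X$ is inactive, and $X_T$ is semialgebraic. Then*

$$\lambda\big((\partial\mathcal X^*)^{+r}\big)\le Cr^{\alpha/2},\qquad0<r\le1,$$

*where $C$ also depends on the number and degrees of the polynomials defining $X_T$. In particular, $\partial\mathcal X^*$ has upper box dimension at most $n-\alpha/2$.*

*Proof.* Put $k=n+\dim\mathfrak n_0$, and parametrize $X_T$ with $\ell=2k+1$. Extend each parametrization to the closed cube, add dummy variables if necessary, and substitute $\sin^2\omega_i$ for the $i$-th coordinate. This writes $X_T$ as a union of boundedly many images of periodic maps $\psi:\mathbb R^n\to X_T$ with bounded $C^{2k}$ norms.

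Identify the slice $t=T$ with $\mathbb R^n$, and for each $\psi$ define

$$\Psi(\omega,\xi)=\Theta_{\delta_0,(T,\psi(\omega))}(\xi),\qquad\xi\in\mathfrak n_0,\quad|\xi|\le K+1.$$

Let $N$ be a large integer and $\varepsilon=1/N$. Call $\psi(\omega)$ *good* if $\sigma_n(D\Psi(\omega,0))\ge\varepsilon$, and *bad* if $\sigma_n(D\Psi(\omega,0))\le\varepsilon$. A point may be both. The good points and the bad points form compact sets covering $X_T$. Their BRSs, $\mathcal X_{\rm good}$ and $\mathcal X_{\rm bad}$, are compact and cover $\mathcal X^*$.

*Bad points.* Let $\Lambda$ be the spatial differential at $\psi(\omega)$ of the time-one flow of $\pi_{\delta_0}\xi$. Use (5), and transport the resulting vector back to $\psi(\omega)$ by Lemma 2 with $h=0$. This gives

$$D\Psi(\omega,\xi)=\Lambda\,D\Psi(\omega,0)\begin{pmatrix}I&0\\0&M'\end{pmatrix},\qquad|\Lambda|+|M'|\le C.$$

Consequently, $\sigma_n(D\Psi(\omega,0))\le\varepsilon$ implies $\sigma_n(D\Psi(\omega,\xi))\le C\varepsilon$ for all $|\xi|\le K$. By the quantitative Sard theorem, the set $Y$ of all corresponding values $\Psi(\omega,\xi)$ is covered by $C\varepsilon^{1/2-n}$ balls of radius $\varepsilon$.

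By the Arzelà–Ascoli theorem, the controls on $[0,T]$ have a finite $c$-net for $\|\cdot\|_*$, where $c$ is small and independent of $N$. Suppose $u$ steers $x$ to a bad point $q$. By Lemma 3 and (4), a nearby control from the net steers $x$ to a point $q'$ with $\rho_{\delta_0}(q,q')<1$. Lemma 4 then gives $q'\in Y$. Thus $\mathcal X_{\rm bad}$ is covered by boundedly many images of subsets of $Y$ under backward flows, which are $C$-Lipschitz. It follows that

$$\lambda(\mathcal X_{\rm bad}^{+\varepsilon})\le C\varepsilon^{1/2}.\tag{10}$$

*Good points.* Suppose $\sigma_n(D\Psi(\omega,0))\ge\varepsilon$. Since $\Psi$ is bounded in $C^2$, the inverse function theorem shows that the image of the $\varepsilon$-ball about $(\omega,0)$ contains the $c\varepsilon^2$-ball about $\psi(\omega)$. Every point of the latter ball therefore has $\rho_1$-distance at most $\varepsilon$ from the target.

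Put $r=c_2N^{-2}$, with $c_2$ small. By Gronwall's inequality, $A=\mathcal X_{\rm good}^{+r}$ satisfies the hypothesis of Proposition 1. Taking $\kappa=1$ gives $\lambda(A\setminus B)\le CN^{-\alpha}$.

*Conclusion.* Since $X$ is inactive, the $r$-ball about each point of $B$ lies in $\mathcal X^*$. A point within $r/2$ of $\partial\mathcal X^*$ is therefore not in $B$, and so

$$(\partial\mathcal X^*)^{+r/2}\subset(A\setminus B)\cup\mathcal X_{\rm bad}^{+\varepsilon}.$$

By (10) and $\alpha<1/2$, the right side has volume at most $CN^{-\alpha}\le Cr^{\alpha/2}$. All other radii follow by monotonicity. ∎

With a rank condition, the boundary is null for arbitrary compact targets, even if the bounding set is active.

**Theorem 4.** *Suppose Assumption 1 holds, $\lambda(\partial X)=0$, and the vectors $G_I(0,x)$ span $\mathbb R^n$ for almost every $x\in X$. Then $\lambda(\partial\mathcal X^*)=0$. For polynomial systems, it suffices that they span at one point $x\in\mathbb R^n$.*

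*Proof.* Define $E_\delta$ by (7) with $A=B=\mathcal X^*$. Let $y\in E_{\theta\delta}$ lie outside $(\partial X)^{+C\delta}$, where $C$ is large. Choose $x\in\mathcal X^*$ with $\rho_\delta(y,x)<\eta$, and take $z'$ to be the point at time $\delta$ on an admissible trajectory from $x$. The arcs supplied by Lemma 5 stay in $X$, so (8) holds. As in (9),

$$\lambda(E_{\theta\delta})\le2J\,\lambda(E_\delta\setminus E_{\theta\delta})+\lambda\big((\partial X)^{+C\delta}\big).$$

Along $\delta=\theta^i\delta_0$ the sets $E_\delta\setminus E_{\theta\delta}$ are disjoint, so the right side tends to zero. Hence $\bigcap_\delta E_\delta$ is null.

At a point where the $G_I$ span, every $\rho_\delta$-ball is a Euclidean neighborhood. If such a point lies in $\partial\mathcal X^*$, it therefore belongs to every $E_\delta$. This proves the first claim. The second holds because a nonzero polynomial minor vanishes only on a null set. ∎

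### B. Dependence on the Data

**Corollary 1.** *Fix $n,m,d,T,R$, a bound on the coefficients of the dynamics, and a bound on the number and degrees of the polynomials defining the target. Consider two polynomial problems within these bounds, both with inactive bounding sets. Suppose the coefficients of their dynamics differ by at most $\varepsilon$, and their targets are within Hausdorff distance $\varepsilon$. Then*

$$\lambda(\mathcal X_1^*\,\triangle\,\mathcal X_2^*)\le C\varepsilon^{\alpha/2}.$$

*Proof.* Running the same control backwards in both systems shows that the two BRSs are within Hausdorff distance $C\varepsilon$. Their symmetric difference therefore lies within $C\varepsilon$ of the union of their boundaries. Apply Theorem 3, whose constants are uniform by Lemma 1. ∎

Next, let $\ell(t,x,u)$ be a running cost that is polynomial in $(t,x)$ and affine in $u$. Let $V(x)$ be the least value of $\int_0^T\ell$ over controls steering $x$ to $X_T$, and let $V_N(x)$ be the least value over $N$-arc controls. An empty minimum is $+\infty$.

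**Corollary 2.** *For a polynomial system with inactive $X$ and semialgebraic $X_T$, the function $V:\mathbb R^n\to(-\infty,+\infty]$ is continuous almost everywhere. Moreover, for some $C,\alpha'>0$,*

$$\int_{\mathcal X^*}\min(1,V_N-V)\,d\lambda\le CN^{-\alpha'}.$$

*Proof.* Let $H$ bound the absolute value of all total costs. Add a state with $\dot z=-\ell$, use the target $X_T\times[0,2H+1]$, and take a large bounding set. In the region $z\le H+1$, the new BRS is the epigraph of $V$, and its $N$-arc part is the epigraph of $V_N$. Theorem 1 and Fubini's theorem give the estimate.

The function $V$ is lower semicontinuous. Above each of its discontinuities, the boundary of the new BRS therefore contains a vertical segment. Theorem 3 and Fubini's theorem show that the discontinuities form a null set. ∎

### C. Convergence of the Semidefinite Programs

Suppose $X$ and $X_T$ are each defined by finitely many polynomial inequalities. The program $D_k$ of [1] minimizes $\int_Xw\,d\lambda$ over polynomials $v(t,x)$, $w(x)$, $p_j(t,x)$ of degree at most $2k$, subject to

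$$\begin{aligned}
&-\partial_tv-\nabla v\cdot f-\textstyle\sum_jp_j\ge0,\quad p_j\pm\nabla v\cdot g_j\ge0&&\text{on }[0,T]\times X,\\
&w\ge0,\quad w-v(0,\cdot)-1\ge0&&\text{on }X,\\
&v(T,\cdot)\ge0&&\text{on }X_T.
\end{aligned}\tag{11}$$

Each inequality must have a Putinar sum-of-squares certificate of degree at most $2k$. Every feasible $w$ is at least $1$ on $\mathcal X^*$, so the optimal value $d_k^*$ is at least $\lambda(\mathcal X^*)$.

We use the following form of the theorem of Baldi and Mourrain [21]. Fix a description of a compact set, in at least two variables, whose quadratic module contains a ball constraint. Then a polynomial $q$ with minimum $q_{\min}>0$ on the set has a certificate of degree polynomial in $\deg q$ and $\|q\|/q_{\min}$. Here $\|q\|$ is the maximum of $|q|$ on a fixed cube containing the ball.

**Corollary 3.** *Suppose the system is polynomial, $n\ge2$, $X$ is inactive, and the descriptions of $X$ and $X_T$ each include a ball constraint. Then there are $C,\beta>0$, depending on the data, such that for all large $k$,*

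$$0\le d_k^*-\lambda(\mathcal X^*)\le Ck^{-\beta}.$$

*Proof.* We follow the approximation scheme of [13], with Theorem 3 supplying the volume estimate. Cut off $f,g_j$ smoothly outside a neighborhood of $Q$. For the resulting unconstrained system, put

$$W(t,x)=\min_u\operatorname{dist}(x(T),X_T),\qquad x(t)=x,$$

and extend $W$ by $W(T,\cdot)$ for $t>T$. This function is Lipschitz and is nondecreasing along trajectories up to time $T$. Running a minimizing control backwards from the nearest target point, and using that $X$ is inactive, gives $\operatorname{dist}(x,\mathcal X^*)\le CW(0,x)$.

For small $r$, put $v_0=-\min(1,W/r)$. Mollify $v_0$ at scale $r^2$, averaging only over earlier times. On a fixed large cube, the result $v_1$ satisfies $|v_1-v_0|\le Cr$ and $\|v_1\|_{C^2}\le Cr^{-3}$. Since $v_0$ is $C/r$-Lipschitz and nonincreasing along trajectories,

$$\partial_tv_1+\nabla v_1\cdot f+\sum_j|\nabla v_1\cdot g_j|\le Cr\quad\text{on }[0,T]\times X.$$

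By Jackson's theorem with simultaneous approximation of derivatives [22], there are polynomials $\tilde v,\tilde p_j$ of degree $O(r^{-4})$ such that, on the cube, $\tilde v$ is within $r$ of $v_1$ in $C^1$ and $\tilde p_j$ is within $r$ of $|\nabla v_1\cdot g_j|$. Put

$$p_j=\tilde p_j+C_1r,\qquad v=\tilde v+C_2r(1+T-t),\qquad w=v(0,\cdot)+1+r.$$

For $C_1$ and then $C_2$ large enough, every polynomial in (11) is at least $r$ on its set and has absolute value at most $C/r$ on the cube. By [21], this point is feasible for $D_k$ once $k\ge Cr^{-c}$. By Theorem 3, its objective value is at most

$$\lambda\big((\mathcal X^*)^{+Cr}\big)+Cr\le\lambda(\mathcal X^*)+Cr^{\alpha/2}.\qquad∎$$

## V. Examples

### A. A Singular Arc

Consider $\dot x_1=u$, $\dot x_2=-x_1^2$, with $T=1$, $X_T=\{0\}$ and a large bounding set. A successful trajectory has $x_2(0)=\int_0^1x_1^2\,dt$. A bang-bang arc of duration $\tau$ contributes at least $\tau^3/12$, so an $N$-arc control requires $x_2(0)\ge1/(12N^2)$.

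For $|x_1(0)|\le1$, the controls with $x_1(1)=0$ form a convex set. This set contains a control for which the integral is $|x_1(0)|^3/3$, and a two-arc control for which it is at least $1/48$. All intermediate values occur. For $N\ge2$, therefore,

$$\mathcal X^*\setminus\mathcal B_N^1\supset\Big\{\tfrac13|x_1|^3\le x_2<\tfrac1{12N^2}\Big\}.$$

This set has area $cN^{-8/3}$, so the decay in Theorem 1 cannot in general be faster than a power.

### B. An Active Bounding Set

Let $\dot x_1=u$, $\dot x_2=1$ and $T=3$, with

$$X=\{x\in[-2,2]^2:x_1^2x_2\le0\},\qquad X_T=\{0\}\times[1,2].$$

The BRS contains $[-1,1]\times[-2,-1]$. Every admissible trajectory must use $u=0$ while $x_2>0$. Hence the tolerance $\kappa$ cannot be removed from Theorem 1.

### C. A Smooth System

The last example shows that some hypothesis beyond smoothness is necessary. Encoding an endpoint digit by digit is an idea familiar from the counterexamples to Sard's theorem of Kupka [23] and Kaufman [24].

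**Theorem 5.** *There is a $C^\infty$ system (1) with $n=4$, $m=1$, a point target and an inactive bounding set, such that:*

1. *$\mathcal X^*$ has positive volume and empty interior;*
2. *$\bigcup_N\mathcal B_N^1$ is null;*
3. *the system is a limit, in $C^\infty$ on compact sets, of systems whose BRSs are null.*

*Proof.* Reversing time, it suffices to study the set reachable from the origin at time $2$. For $k\ge1$, put

$$I_k=\Big[1-\frac1k,\,1-\frac1{k+1}\Big],\qquad\varepsilon_k=\frac{|I_k|}{10},\qquad h_k=e^{-\sqrt k}\varepsilon_k.$$

Choose smooth functions as follows, with $\phi_k$ and $\psi_k$ obtained by rescaling fixed functions.

* $\phi_k\ge0$ has integral $1$, and its support is the central interval of $I_k$ of length $|I_k|/20$.
* $\psi_k\ge0$ is supported in the middle third of $I_k$, and equals $1$ within $\varepsilon_k$ of the support of $\phi_k$.
* $H:\mathbb R\to[0,1]$ vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.
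* $\chi\ge0$ equals $1$ on $[-1,2]$ and vanishes outside $(-3,3)$.
* $\omega\ge0$ is nonzero and is supported in $(1,2)$.

Define the gates $\Gamma_k(z)=H\big((h_k-z)/(h_k-h_{k+1})\big)$. Put $c_i=2^{-i}+3^{-i}$, $\zeta_{2i-1}=(c_i,0)$ and $\zeta_{2i}=(0,c_i)$. On $(x,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^2$, consider

$$\dot x=u,\qquad\dot z=\sum_ke^{-\sqrt k}\psi_k(t)\chi(x/\varepsilon_k)+\omega(t)x,\qquad\dot y=\sum_k\phi_k(t)H(x/\varepsilon_k)\Gamma_k(z)\,\zeta_k.$$

For each $\ell$, the $C^\ell$ norms of the $k$-th terms are bounded by a power of $k$ times $e^{-\sqrt k}$ and $2^{-k/2}e^{\ell\sqrt k}$, respectively. Both series therefore converge in $C^\infty$. All trajectories from the origin are uniformly bounded on $[0,2]$.

Along any such trajectory, $y(2)=\sum_kb_k\zeta_k$, with digits

$$b_k=\int\phi_k\,H(x/\varepsilon_k)\,\Gamma_k(z)\,dt\in[0,1].$$

We claim that at most one digit lies outside $\{0,1\}$. On $[0,1]$, the state $z$ is nonnegative and nondecreasing. Call $k$ *clean* if $z<h_{k+1}$ at the end of $I_k$.

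If $k$ is clean, then $\Gamma_k(z)=1$ on $I_k$. Moreover, $x$ cannot lie in $(0,\varepsilon_k)$ at any time in the support of $\phi_k$, since $|\dot x|\le1$ would then force $z$ to gain at least $2h_k$. By continuity of $x$, we get $b_k\in\{0,1\}$. If $k$ is not clean, then all later gates vanish, and so do all later digits. This proves the claim.

Let $\mathcal C=\{\sum_ic_ib_i:b_i\in\{0,1\}\}$. Each $c_i$ exceeds the sum $2^{-i}+3^{-i}/2$ of the later terms. Thus $\mathcal C$ is a Cantor set of measure $\lim_i2^i(2^{-i}+3^{-i}/2)=1$. By the claim, one coordinate of $y(2)$ lies in $\mathcal C$, so the reachable set has empty interior.

Every binary sequence of digits can be produced. During the first third of $I_k$, move $x$ to $\pm3\varepsilon_k$ according to the desired digit. Hold it there during the middle third, and then return it to $0$. This reaches every point of $\{(0,0)\}\times\mathcal C^2$ at time $1$. On $[1,2]$, the state $y$ is constant, while the controllable linear system $\dot x=u$, $\dot z=\omega(t)x$ reaches an open set. The reachable set therefore has positive volume, which proves statement 1.

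Under a bang-bang control with finitely many arcs, $x$ is affine with slope $\pm1$ just before time $1$. For all large $k$, it has a fixed sign and satisfies $|x|>\varepsilon_k$ on $I_k$. If all stages are clean, the digits are therefore eventually constant. Otherwise they are eventually zero. By the claim, one coordinate of $y(2)$ lies in a fixed countable set, which proves statement 2.

Finally, truncate both series after the same finite number of terms. The claim still holds, so one coordinate of $y(2)$ lies in a finite set. This proves statement 3. ∎

## VI. Conclusion

For polynomial and real analytic control-affine systems with an inactive state constraint, singular and chattering inputs add no volume to the BRS. The maximum sought in [1] is attained by a bang-bang feedback law whose number of switchings has a power-law tail bound. For polynomial systems with semialgebraic targets, this maximum is also Hölder continuous in the dynamics. Finite generation of the brackets is what excludes the behavior in Theorem 5.

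The exponent $\alpha$ comes from a covering number in a free nilpotent group, and we have not estimated it. The feedback law of Theorem 2 is discontinuous and is not extracted from the SDPs. We have proved uniqueness of its solutions only among those with right-continuous inputs, and we make no claim about its sensitivity to measurement error.

## References

[1] A. Majumdar, R. Vasudevan, M. M. Tobenkin, R. Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. *Robotics: Science and Systems*, 2013. arXiv:1305.7484.

[2] D. Henrion, M. Korda. Convex computation of the region of attraction of polynomial control systems. *IEEE Trans. Automat. Control* 59, 2014.

[3] J. P. LaSalle. The time optimal control problem. *Contributions to the Theory of Nonlinear Oscillations V*, 1960.

[4] A. F. Filippov. On certain questions in the theory of optimal control. *SIAM J. Control* 1, 1962.

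[5] I. Kupka. The ubiquity of Fuller's phenomenon. In *Nonlinear Controllability and Optimal Control*, Dekker, 1990.

[6] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[7] H. J. Sussmann. A bang-bang theorem with bounds on the number of switchings. *SIAM J. Control Optim.* 17, 1979.

[8] M. Caponigro, R. Ghezzi, B. Piccoli, E. Trélat. Regularization of chattering phenomena via bounded variation controls. *IEEE Trans. Automat. Control* 63, 2018.

[9] P. Cannarsa, P. Cardaliaguet. Perimeter estimates for reachable sets of control systems. *J. Convex Anal.* 13, 2006.

[10] P. Cannarsa, H. Frankowska. Interior sphere property of attainable sets and time optimal control problems. *ESAIM Control Optim. Calc. Var.* 12, 2006.

[11] C. Bellettini, E. Le Donne. Sets with constant normal in Carnot groups: properties and examples. *Comment. Math. Helv.* 96, 2021.

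[12] D. Barilari, F. Boarotto. On the set of points of smoothness for the value function of affine optimal control problems. *SIAM J. Control Optim.* 56, 2018.

[13] C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

[14] L. P. Rothschild, E. M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Math.* 137, 1976.

[15] B. Street. Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius. *Rev. Mat. Iberoam.* 27, 2011.

[16] T. H. Colding, W. P. Minicozzi II. Liouville theorems for harmonic sections and applications. *Comm. Pure Appl. Math.* 51, 1998.

[17] R. Tessera. Volume of spheres in doubling metric measured spaces and in groups of polynomial growth. *Bull. Soc. Math. France* 135, 2007.

[18] A. Agrachev, Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[19] D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168, 2008.

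[20] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[21] L. Baldi, B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. *Math. Program.* 200, 2023.

[22] T. Bagby, L. Bos, N. Levenberg. Multivariate simultaneous approximation. *Constr. Approx.* 18, 2002.

[23] I. Kupka. Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proc. Amer. Math. Soc.* 16, 1965.

[24] R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.* 14, 1979.
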